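# Tight Bounds for Probabilistic Nearest Neighbor Searching with Overlapped Trees in the Plane

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $S$ be a set of $n$ data points in Euclidean space. In *nearest neighbor searching* we store $S$ so that the point closest to a query $q$ can be found quickly. In the probabilistic version of the problem, queries come from a known distribution, and the answer may be wrong with a prescribed *failure probability* $p_f$.

Maneewongvatana and Mount [9] analyzed the *overlapped split tree* (os-tree) for this problem. Each node has a convex *cover*, meant to contain most of the Voronoi cells of the points below it, and the search descends into the covers that contain the query. If both children of each node are visited with probability at most $b$, the expected query time in dimension $d$ is $O(dn^{\lg(1+b)})$. They bound $b$ at large nodes whose points lie near a low-dimensional subspace and satisfy certain density conditions.

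It is natural to ask how much of this depends on the assumptions, and how much could be gained by choosing better splits and covers. We answer this question in the plane. We allow any tree, any convex covers, and the strongest possible pruning by distance to convex hulls. Each point may be stored in up to $\rho$ leaves, where the os-tree has $\rho=1$. For fixed $\rho$ and $p_f<1$, we show that the optimal expected query time is

$$\Theta\bigl(n^{1/k}\bigr),\qquad k=\left\lfloor \frac{\rho}{1-p_f}\right\rfloor .$$

This is the worst case over planar data sets and over query distributions with bounded support and no ties.

Thus, with one copy of each point, no such tree is asymptotically better than brute force in the worst case, even if it may fail on 49% of the queries. The optimum drops to $\sqrt n$ at $p_f=1/2$, to $n^{1/3}$ at $p_f=2/3$, and so on. Polylogarithmic time with constant success probability requires $\Omega(n\log n/\log\log n)$ leaves for infinitely many $n$.

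The model also contains spill trees [8], virtual spill trees, and forests of random projection trees, whose failure probabilities were bounded from above by Dasgupta and Sinha [5]. The closest lower bounds we know for nearest neighbor trees rely on high dimension. Pestov [12] proved an $\Omega(n^{1/4})$ bound for exact metric trees with tests of limited complexity. Bazzani and Dasgupta [3] showed that kd-trees degenerate on random data in logarithmic or polylogarithmic dimension. Khanna, Padaki and Waingarten [6] study how to learn a tree from the query distribution, assuming that a perfect one exists.

In fixed dimension, there are lower bounds for hierarchies of axis-parallel boxes [1]. Arya [2] proved size–height trade-offs for axis-parallel binary space partitions of segments, and Tóth [13] proved an $\Omega(n\log n/\log\log n)$ size bound for general binary partitions of segments. These results do not treat arbitrary overlapping convex regions or failures, and their instances are not Voronoi diagrams.

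In our planar example the queries are not distributed like the data, so it does not contradict the analysis of [9]. Section 4 gives two examples, both in dimension $O(\log n)$, in which they are. The first retains the lower bound up to logarithmic factors. The second shows that the exponent $3/2$ in the main theorem of [9] cannot be reduced.

Our lower bounds concern trees. Kirkpatrick's structure [7], in which search paths merge, answers planar queries in logarithmic time and linear space. Our planar example also uses real coordinates at widely different scales, and we make no claim for bounded precision.

## 2 Overlapped Trees

An *overlapped tree* for $S$ is a rooted tree of arbitrary degree in which each leaf stores one point of $S$ and each node $\delta$ has a convex *cover* $C_\delta$. Let $S_\delta$ be the set of points stored in the subtree of $\delta$. The tree has *multiplicity* $\rho$ if no point is stored in more than $\rho$ leaves.

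The search for $q$ first visits the root. A visited node $\delta$ is abandoned if $q\notin C_\delta$. Otherwise, if $\delta$ is a leaf its point is *reported*, and if $\delta$ is internal all its children are visited. As an exception, the search is permitted to *prune* an internal node whenever

$$\operatorname{dist}(q,\operatorname{conv}S_\delta)\ \ge\ \operatorname{dist}(q,S).$$

The search *succeeds* if it reports the nearest neighbor. Its *cost* is the number of visited nodes. Nothing extra is charged for complicated covers or for evaluating the pruning condition.

The pruning rule subsumes the backtracking rule of the kd-tree, since a convex cell containing $S_\delta$ is no farther away than $\operatorname{conv}S_\delta$, and the best distance found so far is at least $\operatorname{dist}(q,S)$. A bucket is a node whose children are leaves. A forest becomes a tree by adding a root.

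The search of [9] has one further test. It skips a child if the distance from $q$ to a boundary hyperplane is at least the best distance found so far. These hyperplanes rest on training queries. In our planar example any two queries are closer to each other than any query is to $S$, so this test never skips anything.

## 3 Theoretical Analysis

### 3.1 A Hard Configuration

We place $k+1$ queries in each Voronoi cell. They will be arranged so that a convex set containing two queries from each of several cells must also contain queries from other cells. The construction repeatedly replaces a cell by a thin bundle of cells, an idea that appears for segments in Tóth's work [13].

We begin with affine functions in place of distances. A function $g(x,y)=h+t^2x-2ty$ is said to have *slope* $t$ and *height* $h$. For an open interval $I$, define the open convex cone

$$K(I)=\{(x,y): x>0,\ y/x\in I\}.$$

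Objects are indexed by words over $[m]=\{1,\dots,m\}$.

**Lemma 1.** *Let $m\ge2$ and $k\ge0$. There are functions $g_u$ with distinct slopes $t_u$, and points $w_{u,0},\dots,w_{u,k}$, for $u\in[m]^k$. There are also pairwise disjoint open intervals $I_{\pi1},\dots,I_{\pi m}$ for each word $\pi$ of length less than $k$. They satisfy the following.*

*(a) $g_u(w_{u,a})<g_v(w_{u,a})$ for all $a$ and all $v\neq u$.*

*(b) Let $\pi$ have length $j-1$, where $1\le j\le k$. Suppose that $u$ begins with $\pi i$ and $v$ begins with $\pi i'$, where $i'<i$, and put $z=w_{v,j}$. Then the vectors*

$$(1,t_u),\qquad z-w_{u,j},\qquad w_{u,a}-z\quad(0\le a<j)$$

*all lie in $K(I_{\pi i})$.*

*Proof.* For $k=0$, take the zero function and any point. Let $k\ge1$, and mark the objects constructed for $k-1$ with hats. For $i\in[m]$ put

$$\tau_i=5^i,\quad G_i(x,y)=\frac{\tau_i^3}{4}+\tau_i^2x-2\tau_iy,\quad L_i=-\Bigl(\tau_i,\frac{\tau_i^2}{3}\Bigr),\quad I_i=\Bigl(\frac{\tau_i}4,\frac{5\tau_i}4\Bigr).$$

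The intervals $I_i$ are disjoint. With $r=\tau_l/\tau_i$ we have $G_l(L_i)=\tau_l\tau_i^2(r^2/4-r+2/3)$. This is negative for $r=1$, and positive for $r\le1/5$ or $r\ge5$. Hence

$$G_i(L_i)<G_l(L_i)\qquad(l\ne i).\tag{1}$$

For $i'<i$ we have $L_{i'}-L_i=(\tau_i-\tau_{i'})\bigl(1,(\tau_i+\tau_{i'})/3\bigr)$. Also $\tau_i\in I_i$. So we can fix $X>0$ large enough that

$$L_{i'}-L_i\in K(I_i),\qquad L_i+X(1,\tau_i)-L_{i'}\in K(I_i)\qquad(i'<i).\tag{2}$$

For small $\eta>0$ let $A_i(x,y)=L_i+\eta\,(x,\ \tau_ix+\eta y)$. For $u\in[m]^{k-1}$ and nonempty $\pi$, define

$$g_{iu}=G_i+\eta^3\,\hat g_u\circ A_i^{-1},\qquad t_{iu}=\tau_i+\eta\hat t_u,\qquad I_{i\pi}=\tau_i+\eta\hat I_\pi,$$

$$w_{iu,a}=A_i(\hat w_{u,a-1})\quad(1\le a\le k),\qquad w_{iu,0}=w_{iu,1}+X(1,t_{iu}).$$

Write $L_i=(x_0,y_0)$, and let $\hat h_u$ be the height of $\hat g_u$. Then

$$g_{iu}-G_i=\eta^3\hat h_u+\eta^2\hat t_u^2(x-x_0)-2\eta\hat t_u\bigl(y-y_0-\tau_i(x-x_0)\bigr).$$

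Thus $g_{iu}$ has the required form, with slope $t_{iu}$, and the slopes are distinct for small $\eta$. As $\eta\to0$,

$$g_{iu}\to G_i,\qquad t_{iu}\to\tau_i,\qquad w_{iu,a}\to L_i\ \ (a\ge1),\qquad w_{iu,0}\to L_i+X(1,\tau_i).\tag{3}$$

From now on $u$ and $v$ have length $k$. Consider (a) with $a\ge1$. If the two words have the same first letter, it holds by induction. Otherwise it holds for small $\eta$ by (1) and (3). Moving by $X(1,t_u)$ increases $g_v-g_u$ by $X(t_v-t_u)^2$, so the case $a=0$ follows from the case $a=1$.

Property (b) with $j=1$ holds for small $\eta$ by (2) and (3), because the cones are open. Let $j\ge2$. The linear part of each $A_l$ maps $K(I)$ onto $K(\tau_l+\eta I)$, so induction handles every vector except $w_{u,0}-z$. That vector equals $(w_{u,1}-z)+X(1,t_u)$, which is a sum of two vectors in the cone. ∎

Next we turn the functions into distances. We put the data points close to a circle around the queries, which is a folklore way to defeat pruning.

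**Lemma 2.** *Let $m\ge 2$ and $k\ge1$. There are data points $s_u$ and queries $q_{u,a}$ in the plane, for $u\in[m]^k$ and $0\le a\le k$, with $0.9<\|s_u\|<1.1$ and $\|q_{u,a}\|<0.1$, such that:*

*(A) The unique nearest neighbor of $q_{u,a}$ is $s_u$.*

*(B) For $u\neq v$, each query is strictly closer to the midpoint of $s_us_v$ than to any data point.*

*(C) Let $\pi$ have length $j-1$, and let $v,u,u'$ begin with $\pi i_0,\pi i,\pi i'$ respectively, where $i_0<i<i'$. Then for all $a,a'<j$,*

$$q_{v,j}\in\operatorname{conv}\{q_{u,a},\,q_{u,j},\,q_{u',a'},\,q_{u',j}\}.$$

*Proof.* Take the objects of Lemma 1, and let $h_u$ be the height of $g_u$. For small $\theta,\lambda>0$ put

$$s_u=\sqrt{1+\lambda h_u}\,(\cos\theta t_u,\ \sin\theta t_u),\qquad \Phi(x,y)=\lambda\Bigl(\frac x{\theta^2},\frac y\theta\Bigr),\qquad q_{u,a}=\Phi(w_{u,a}).$$

For $w=(x,y)$, the nearest neighbor of $\Phi(w)$ is the $s_u$ that minimizes

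$$\frac{\|s_u-\Phi(w)\|^2-1-\|\Phi(w)\|^2}{\lambda}+\frac{2x}{\theta^2}.$$

As $\lambda\to0$ this tends to $h_u+2x(1-\cos\theta t_u)/\theta^2-2y\sin(\theta t_u)/\theta$, which tends to $g_u(w)$ as $\theta\to0$. So Lemma 1(a) gives (A) if we choose first $\theta$ and then $\lambda$ small enough.

For fixed small $\theta$, as $\lambda\to0$ the queries tend to the origin and the data points tend to distinct points of the unit circle. This gives (B) and the bounds on the norms.

Since $\Phi$ is linear, it suffices to prove (C) for the points $w$. Suppose that $z=w_{v,j}$ lies outside the hull. Then some linear functional $\varphi$ is positive on $w-z$ for all four points $w$. It is therefore positive on $w_{u,a}-z$ and negative on $z-w_{u,j}$. Both vectors lie in $K(I_{\pi i})$, so $\varphi$ vanishes on a vector of that cone. Likewise it vanishes on a vector of $K(I_{\pi i'})$. These two vectors are independent because the intervals are disjoint. Hence $\varphi=0$, a contradiction. ∎

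### 3.2 Lower Bound

We now show that, on average, a leaf can account for little more than one query that is answered both correctly and quickly.

**Theorem 1.** *Let $S$ consist of the $n=m^k$ data points of Lemma 2, and let the query be $q_{u,a}$ with $(u,a)$ uniformly random. For every overlapped tree with $N$ leaves and every $Q\ge0$,*

$$\Pr[\text{the search succeeds at cost at most }Q]\ \le\ \frac{N}{(k+1)n}+\frac Qm .$$

*If the success probability is at least $N/((k+1)n)+\varepsilon$, where $\varepsilon>0$, then the expected cost is at least $\varepsilon^2n^{1/k}/2$.*

*Proof.* Call $(u,a)$ *good* if the search for $q_{u,a}$ succeeds at cost at most $Q$. Assign to each good pair a leaf at which its search reports $s_u$. All covers on the path to that leaf contain $q_{u,a}$. Call a good pair $(u,j)$ *surplus* if some good pair $(u,a)$ with $a<j$ is assigned the same leaf. At most $N$ good pairs are not surplus.

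Fix $j\in[k]$ and a word $\pi$ of length $j-1$. Let $i_1<\dots<i_l$ be the letters $i$ such that $(u,j)$ is surplus for some $u$ beginning with $\pi i$. We claim that $l\le Q$.

Suppose that $l\ge1$. Choose corresponding words $u_1,\dots,u_l$, and let $\lambda_c$ be the leaf assigned to $(u_c,j)$. Consider the search for $z=q_{u_1,j}$, whose cost is at most $Q$. Let $\delta_c$ be the deepest node that it visits on the path from the root to $\lambda_c$. It suffices to show that these nodes are distinct.

We have $\delta_1=\lambda_1$, and this leaf lies on none of the other paths. Suppose that $\delta_c=\delta_{c'}=\delta$ with $1<c<c'$. Then $S_\delta$ contains both $s_{u_c}$ and $s_{u_{c'}}$. So $\delta$ is internal, and by (B) it cannot be pruned. Since both pairs are surplus, $C_\delta$ contains

$$q_{u_c,a},\quad q_{u_c,j},\quad q_{u_{c'},a'},\quad q_{u_{c'},j}$$

for some $a,a'<j$. By (C), it contains $z$. The search therefore visits every child of $\delta$, contrary to the choice of $\delta_c$. This proves the claim.

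For each $j$ there are $m^{j-1}$ words $\pi$, and each $\pi i$ has $m^{k-j}$ extensions. Hence there are at most $kQn/m$ surplus pairs in total. Dividing $N+kQn/m$ by $(k+1)n$ gives the first assertion. For the second, integrate $\Pr[\text{cost}>Q]\ge\varepsilon-Q/m$ over $0\le Q\le\varepsilon m$. ∎

The instance does not depend on the tree, so by averaging the theorem also holds for randomized trees. The proof uses only (A)–(C). We may therefore add data points that preserve these properties, and let $N$ count only the leaves storing points $s_u$.

For the space bound stated in the introduction, fix an integer $c\ge1$, take $m=k^{c+1}$, and let $k\to\infty$. Then $(\log n)^c=o(m)$ and $k=\Theta(\log n/\log\log n)$. A tree with constant success probability and expected cost $O((\log n)^c)$ must therefore have $N=\Omega(kn)=\Omega(n\log n/\log\log n)$.

### 3.3 Upper Bound

Call a planar query distribution $\mu$ *admissible* for $S$ if it is supported in some closed triangle $B$ and the nearest neighbor is almost surely unique. The distribution of Theorem 1 is admissible. Fix $S$, $\mu$ and $B$.

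For $p\in S$ put $\ell_p(q)=2\langle p,q\rangle-\|p\|^2$, so that the nearest neighbor of $q$ maximizes $\ell_p(q)$. Let $V_p$ be the set of points of $B$ whose unique nearest neighbor in $S$ is $p$. These sets are convex and pairwise disjoint.

We use the following theorem of Matoušek, Seidel and Welzl [11]. There is a constant $c_0\ge1$ such that, for every $r\ge1$, a finite measure concentrated on a set $Y\subseteq\mathbb R^3$ has a *$(1/r)$-net* of at most $c_0r$ points of $Y$. This is a set that meets every open halfspace containing more than a $1/r$ fraction of the measure. The theorem is usually stated for finite point sets, and it extends to measures by first taking a finite $1/(2r)$-approximation [14]. Lifting to a paraboloid gives the same result for open disks in the plane.

The next lemma is in the spirit of Clarkson–Shor sampling [4] and shallow cuttings [10]. To obtain the exact exponent we need two additional features: each cell is cut into only two parts, and all cells of a group are cut by the same line.

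**Lemma 3.** *For each $\beta\in(0,1)$ there is a constant $c$ with the following property. Let $G\subseteq S$ be nonempty, let $\nu$ be a finite measure on $B$, and let $r\ge2$. After rejecting at most $\beta|G|+cr$ points, we can partition the rest of $G$ into at most $cr$ groups. Each group has complementary halfplanes $H^0,H^1$ and sets $D^0,D^1\subseteq B$, each an intersection of at most $c$ halfplanes, such that for $i=0,1$,*

$$\nu(D^i)\le\nu(B)/r,\qquad V_p\cap H^i\subseteq D^i\quad\text{for every }p\text{ in the group}.$$

*Proof.* Put $\kappa=2c_0/\beta$. Let $R\subseteq G$ be a $1/(\kappa r)$-net of $G$ for open disks, with $|R|\le c_0\kappa r$, and let $F=\max_{a\in R}\ell_a$. The cells $W_a=\{q\in B:\ell_a(q)=F(q)\}$, for $a\in R$, are Voronoi cells clipped to a triangle. They have at most $9|R|$ vertices in total, counted once per cell. Call these vertices the *corners*.

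Lift $B$ by $q\mapsto(q,F(q))$, and take $(1/r)$-nets for $\nu$ and for the counting measure on the corners. Let $Z\subseteq B$ be the union of their projections, so that $1\le|Z|\le2c_0r$. For an affine function $v$, define

$$D(v)=\{q\in B:F(q)<v(q)\}.$$

If $v\le F$ on $Z$, then $D(v)$ misses $Z$. It therefore has $\nu$-measure at most $\nu(B)/r$ and contains at most $9c_0\kappa$ corners.

Such a set $D(v)$ has constant complexity. We may assume that it is nonempty. Since $v-F$ is affine on each cell, a cell that meets $D(v)$ has a corner in it. So at most $9c_0\kappa$ cells meet $D(v)$. Let $D'\supseteq D(v)$ be the convex subset of $B$ on which $\ell_a<v$ for all these cells $W_a$. If $D'\neq D(v)$, follow a segment in $D'$ from a point of $D(v)$ to the first point $q$ outside $D(v)$. Then $q$ lies in a closed cell $W_a$ that meets $D(v)$, and $\ell_a(q)=F(q)=v(q)$. This contradicts $q\in D'$. Thus $D(v)=D'$.

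Reject the points of $R$, and every $p\in G$ with $\ell_p(z)>F(z)$ for some $z\in Z$. For a fixed $z$, the latter points lie in an open disk that misses $R$. So the number rejected is at most

$$c_0\kappa r+2c_0r\cdot\frac{|G|}{\kappa r}=c_0\kappa r+\beta|G|.$$

For each remaining $p$, let $\ell'_p=\ell_p+\min_{z\in Z}(F(z)-\ell_p(z))$. Then $\ell'_p\ge\ell_p$, and $\ell'_p\le F$ on $Z$ with equality at some point.

Choose a triangle $B'$ containing $B$ in its interior. In the three-dimensional space of affine functions, consider the polyhedron

$$P=\{v:\ v\le F\text{ on }Z,\ \ v\le M\text{ at the vertices of }B'\}.$$

Here $M$ is large enough that $P$ contains every $\ell'_p$ and every $\ell_a$ with $a\in R$. Since $P$ has at most $|Z|+3$ facets, it has $O(r)$ edges. There will be at most one group for each edge.

Given a remaining point $p$, choose $z\in Z$ and $a\in R$ with $\ell'_p(z)=F(z)=\ell_a(z)$. The face $P_z=\{v\in P:v(z)=F(z)\}$ contains both $\ell'_p$ and $\ell_a$, which are distinct because $p\notin R$. This face is bounded. Indeed, $v(z)$ is a convex combination, with positive coefficients, of the three values of $v$ at the vertices of $B'$, and each of these is at most $M$. So $P_z$ is a polygon or a segment, and it has an edge $v^0v^1$ with

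$$\ell'_p\in\operatorname{conv}\{\ell_a,v^0,v^1\}.$$

Assign $p$ to this edge. Give the edge the sets $D^i=D(v^i)$, $H^0=\{v^0\ge v^1\}$ and $H^1=\{v^0<v^1\}$. The last two are halfplanes, since $v^0-v^1$ is nonzero and vanishes at $z$.

For $q\in V_p$ we have $\ell'_p(q)\ge\ell_p(q)>F(q)\ge\ell_a(q)$. Consequently $\max(v^0(q),v^1(q))\ge\ell'_p(q)>F(q)$. This says that $V_p\cap H^i\subseteq D^i$. ∎

We will apply the lemma $k-1$ times. In general $k-1$ lines cut a cell into quadratically many parts. But two lines shared by a whole group can cross in only one of its cells, so nearly all cells have at most $k$ parts.

**Theorem 2.** *Fix $k\ge1$. For every set of $n$ points in the plane and every admissible query distribution, there is an overlapped tree of multiplicity $k$ that succeeds with probability one and has expected cost $O(n^{1/k})$, without pruning. It has $O(n)$ nodes, and each cover is an intersection of $O(1)$ halfplanes. The constants depend only on $k$.*

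*Proof.* Say that a tree *handles* $p$ if it stores $p$ at most $k$ times and reports $p$ for every query in $V_p$. Let $G_0\subseteq S$ have size $n_0$, larger than a suitable constant. We construct a tree with $O(n_0)$ nodes and expected cost $O(n_0^{1/k})$ that handles at least half of $G_0$ and stores no other points.

This suffices. We repeat the construction on the unhandled points, store the last $O(1)$ points in leaves whose cover is $B$, and join everything under one root. The sizes and costs are bounded by geometric series.

*Groups.* Put $r=\lceil n_0^{1/k}\rceil$ and $\beta=1/(4k)$. The only group of depth $0$ is $G_0$, and its *region* is $U_{G_0}=B$. Apply Lemma 3 to each group $G$ of depth $j<k-1$, with $\nu$ the restriction of $\mu$ to $U_G$. Each resulting group has depth $j+1$ and region $U_G\cap(D^0\cup D^1)$. At depth $j$ there are at most $(cr)^j$ groups, and each region has probability at most $(2/r)^j$.

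A group of depth $k-1$ receives $k-1$ lines from itself and its ancestors, namely the boundaries of the halfplanes. Reject each of its points $p$ for which two distinct such lines cross in $V_p$. The sets $V_p$ are disjoint, so this rejects at most $\binom{k-1}2$ points per group. The total number of rejected points is at most

$$(k-1)\beta n_0+O(r^{k-1})\le n_0/2.$$

*Parts.* Let $p$ be a surviving point. Each $q\in V_p$ has a *sign vector* in $\{0,1\}^{k-1}$, recording which halfplane of each group of $p$ contains it. At most $k$ sign vectors occur. To see this, add the lines one at a time. The classes of points with equal signs so far are convex. For a new line $\Lambda$, each earlier line either equals $\Lambda$ or misses $\Lambda\cap V_p$. Hence $\Lambda\cap V_p$ lies within one class. A class can be split only if it meets $\Lambda$, so each line adds at most one class.

*The tree.* Create a node $(G,\sigma)$ for each group $G$ of depth $j$ and each $\sigma\in\{0,1\}^j$. The root has cover $B$. For $j\ge1$, the cover of $(G,\sigma)$ is the set $D^{\sigma_j}$ of $G$, and its parent is given by the parent group and the first $j-1$ signs.

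For each surviving $p$, in a group $G$ of depth $k-1$, and each sign vector $\sigma$ occurring in $V_p$, attach to $(G,\sigma)$ a leaf that stores $p$ and has cover $B$. Delete nodes with no point below them. By Lemma 3, a query in $V_p$ with sign vector $\sigma$ lies in every cover on the path to this leaf. Thus $p$ is handled.

There are $O(r^{k-1})+kn_0=O(n_0)$ nodes. The children of $(G,\sigma)$ are visited only if the query lies in $U_G$. So the expected cost is at most

$$1+\sum_{j=0}^{k-2}(2cr)^{j+1}\Bigl(\frac2r\Bigr)^{j}+kn_0\Bigl(\frac2r\Bigr)^{k-1}=O(r).\qquad∎$$

Since the covers have constant complexity, this also bounds the actual search time. We can now combine the two bounds.

**Theorem 3.** *Fix an integer $\rho\ge1$ and $p_f\in[0,1)$, and let $k=\lfloor\rho/(1-p_f)\rfloor$. In the worst case over planar sets of $n$ points and admissible query distributions, the least expected cost of an overlapped tree with multiplicity $\rho$ and failure probability at most $p_f$ is $\Theta(n^{1/k})$.*

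*Proof.* For the upper bound, take the tree of Theorem 2 and note that $\rho\le k$. Each $V_p$ is divided into at most $k$ parts, each with its own leaf. Keep only the leaves of its $\rho$ most probable parts. The success probability is then at least $\rho/k\ge1-p_f$.

For the lower bound, use Lemma 2 with $m=\lfloor n^{1/k}\rfloor$ and add $n-m^k$ distant points. At most $\rho m^k$ leaves store points $s_u$. So Theorem 1 applies with the positive constant $\varepsilon=1-p_f-\rho/(k+1)$, and the expected cost is at least $\varepsilon^2m/2$. ∎

In particular, suppose that trees with $\rho=1$ achieve the time $O(n^{\lg(1+b)})$ of [9] on all planar inputs, for some fixed $b<1$. Then the success probability they can guarantee is at most $\min\{1/2,\ \lg(1+b)\}$.

## 4 Identically Distributed Data and Queries

In this section the data points and the query are independent samples from one distribution, as in the analysis of [9].

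### 4.1 Cost of the Search

We use additional coordinates to keep the queries of Lemma 2 from becoming nearest neighbors of one another.

**Theorem 4.** *Fix $k\ge1$. For large $n$, let $m=\lfloor(n/(2\ln^2n))^{1/k}\rfloor$. There is a distribution in dimension $O(\log n)$ such that the following holds with probability at least $1-1/n$ over a sample $S$ of $n$ points. For every overlapped tree for $S$ of multiplicity $\rho$, searched as in Section 2, and every $Q\ge0$, a query from the same distribution satisfies*

$$\Pr[\text{the search succeeds at cost at most }Q]\ \le\ \frac\rho{k+1}+\frac Qm+\frac2{\ln n}.$$

*Proof.* Work in $\mathbb R^2\times\mathbb R\times\mathbb R^D$ with $D=\lceil64\ln n\rceil$. With probability $1/\ln n$, draw $(s_u,y,0)$, where $u$ is uniform and $y$ is uniform in $[0,y_0]$ for a small $y_0\le1$. Otherwise draw $(q_{u,a},0,10\xi)$, where $(u,a)$ is uniform and $\xi$ is an independent uniform unit vector.

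Each $u$ is absent from the samples of the first kind with probability at most $n^{-2}$. So with probability at least $1-1/n$, every $u$ occurs. Assume this, and let $s'_u$ be the sample of the first kind with index $u$ and least $y$.

For a fixed unit vector $\xi'$, the standard bound for spherical caps gives $\Pr[\langle\xi,\xi'\rangle>1/4]\le e^{-D/32}\le n^{-2}$. Hence, except with probability $1/\ln n+1/n$, the query is of the second kind and its $\xi$ has inner product at most $1/4$ with every direction in the sample.

Fix such a $\xi$, and consider all the queries $(q_{u,a},0,10\xi)$. Their squared distance to a sample of the second kind is at least $150$. Their squared distance to $(s_v,y,0)$ is $100+\|q_{u,a}-s_v\|^2+y^2<103$. If $y_0$ is small enough, these queries and the points $s'_u$ therefore inherit the strict inequalities (A) and (B). They inherit (C) by translation. Apply the proof of Theorem 1 with $N\le\rho m^k$, and average over $\xi$. ∎

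### 4.2 Overlap at a Single Node

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance matrix. The *pseudo-dimension* for a parameter $\gamma$ is the least $\hat d\ge1$ with $\sum_{i>\hat d}\sigma_i^2\le\gamma^2\sigma_1^2$.

Theorem 1 of [9] considers a node that is bisected along the first principal axis of the distribution. It assumes density conditions on the first $\hat d$ coordinates, for which the uniform distribution is the example given. It states that if $\gamma$ is at most a constant times $b^{3/2}$, then the probability of visiting both children or answering incorrectly is at most $b$. The node must have enough points, but the threshold does not depend on the ambient dimension. We show that the condition $\gamma=O(b^{3/2})$ is necessary, however the boundary hyperplanes are oriented.

**Theorem 5.** *Fix $\gamma\in(0,1)$. For large $n$ there is a distribution in dimension $O(\log n)$, with pseudo-dimension one and a uniform first principal coordinate, such that the following holds with probability $1-o(1)$ over a sample $S$ of $n$ points. Split $S$ at the median of that coordinate. Choose the child to search first by any rule that uses a fixed number of linear tests on the query, where the rule may depend on $S$. Then a query from the same distribution enters both children or is answered incorrectly with probability at least $\gamma^{2/3}/30$.*

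*Proof.* Put $\omega=\gamma^{2/3}/3$ and $L=\lceil\omega n\rceil$. Choose $L$ unit vectors in dimension $D=O(\log n)$ with pairwise distances at least $1$. Random vectors will do, by the cap bound. Draw $x$ uniformly from $[-1,1]$. If $|x|>\omega$, output $(x,0)$. Otherwise output $(x,3\omega\xi)$, where $\xi$ is uniform among the $L$ vectors.

The coordinate $x$ has variance $1/3$ and is uncorrelated with the others. Their variances sum to at most $9\omega^3=\gamma^2/3$. So $x$ is the first principal coordinate, and the pseudo-dimension is one.

Call $\xi$ *isolated* if exactly one sample uses it, and that sample has $|x|\ge\omega/10$. The probability of this tends to $0.9/e>0.33$. Changing one sample changes the number of isolated vectors by at most two. By the bounded differences inequality, at least $0.3L$ vectors are isolated with probability $1-o(1)$. With probability $1-o(1)$, the median also lies in $(-\omega/10,\omega/10)$.

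A query with an isolated $\xi$ is within distance $2\omega$ of the sample that uses $\xi$, and at distance at least $3\omega$ from all other samples. The child containing its nearest neighbor is therefore determined by the sign of that sample's first coordinate.

Condition on the vectors used by the samples and on the values $|x|$. The signs are then independent fair bits. For a fixed first coordinate of the query, the rule predicts a sign for each of the $L$ vectors. Halfspaces cut out only $L^{O(D)}$ subsets of $L$ points. So over all rules and all values of that coordinate, there are only $L^{O(D)}=e^{O(\log^2n)}$ prediction patterns.

By Hoeffding's inequality, a fixed pattern is wrong on fewer than a third of the isolated vectors with probability at most $e^{-L/60}$. Hence, with probability $1-o(1)$, every pattern is wrong on at least $L/10$ vectors.

A query has $|x|\le\omega$ with probability $\omega$. So the first child misses the nearest neighbor with probability at least $\omega/10=\gamma^{2/3}/30$. In that event the search must enter the other child or fail. ∎
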